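\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{The value of fossils: sharp character thresholds for deep divergences in sampled ancestor trees}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Sampled ancestor models place fossils and living species in one dated tree. We determine how far the fossils reduce the number of characters needed to recover the divergence times and branching order of randomly chosen living species. The tree follows a fossilized birth-death process with constant speciation and extinction rates and grows to an expected $n$ species. All samples are scored for the same independent characters, which evolve under a strict clock, and the model parameters are known.

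Consider two-state symmetric characters that evolve $\beta>1$ times faster than the Kesten--Stigum bound, and a skyline fossil record with finitely many layers whose sampling rates are powers of $n$. We give an explicit exponent $\kappa$ such that $n^{\kappa+\varepsilon}$ characters suffice, using a polynomial-time algorithm, while with $n^{\kappa-\varepsilon}$ characters no method asymptotically beats guessing the branching order.

Without fossils, $\kappa=2(\beta-1)$. A record of $n^f$ fossils, $0<f\le1$, sampled at a uniform rate through time leaves this exponent unchanged unless $f>1/\beta$. An optimal skyline record of the same size consists of the oldest fossils and gives $\kappa=2\beta(\beta-1)(1-f)/(2\beta-1)$.

When the fossil sampling rate is a positive constant, we find the threshold up to constant factors for every reversible character model, however fast. It is an explicit power of $\log n$.

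\section*{Author Summary}

Characters that change quickly lose the signal of ancient divergences before it reaches living species. Fossils preserve some of this signal, but their own positions in the tree have to be inferred from the same characters. We calculate what fossils contribute in an idealised model of a large, growing clade with a known evolutionary clock. A record without gaps reduces the required number of characters from a power of the number of species to a power of its logarithm. For sparse or interrupted records and two-state characters, the requirement follows from a short formula. The formula shows that a large random collection of fossils can be worth less than a much smaller collection of old ones.

\section*{Introduction}

The fossilized birth-death process describes speciation, extinction and fossil recovery in one model \cite{Stadler,Heath}. Gavryushkina et al.\ \cite{Gav} developed a sampler for the resulting trees, in which a sample may be an ancestor of other samples, and extended the model to rates that vary between time intervals. They proposed two further applications: using morphological characters to place the fossils, and using the skyline model for strata of unequal preservation. The first has become part of total-evidence dating \cite{Ronquist,Penguins}. Together they raise a quantitative question. Given a fossil record, how many characters are needed to recover the deep structure of the tree?

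The usefulness of fossils has mostly been studied through examples and simulations \cite{Gauthier,Huelsenbeck,Koch}. In particular, Huelsenbeck \cite{Huelsenbeck} found that fossils help most when they are close in time to the divergences of interest. The rates of the fossilized birth-death model are identifiable \cite{Truman}, but that result concerns the distribution of the tree and does not say whether characters can reveal the tree.

For contemporaneous samples there is a well-developed theory. Under regularity conditions on branch lengths, $O(\log n)$ two-state characters suffice below a critical substitution rate, the Kesten--Stigum bound, and a power of $n$ is needed above it \cite{Mossel,DMR,RochSly}. For regular balanced trees, the bounds of Mossel \cite{Mossel} place this power between $\beta-1$ and $4(\beta-1)$ in our notation. Bounds for a single deep divergence are given in \cite{MosselSteel,FischerSteel}. It is also known that short sequences suffice when branch lengths are bounded above and below and every internal node is near an observed node \cite{ESSW,Choi}. This suggests that a dense fossil record should help. It does not give the threshold, and it leaves open what happens when fossils are too sparse to be compared with each other directly.

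Here we find the exact exponent for skyline fossil records and two-state symmetric characters, and we minimise it over records of a given size. We also find the exact order of the threshold for the constant-rate model with any reversible character model. The proofs use four ideas from earlier work: discarding long distances \cite{ESSW}, averaging characters over reconstructed clades \cite{Roch}, the information bound of Evans et al.\ \cite{EKPS}, and the comparison of mutual information with the entropy of a matching, as in database alignment \cite{CMK}.

\section*{Methods}

\subsection*{The tree model}

Time runs forward from the origin $0$ to the present $T$. The process starts with one lineage. Lineages bifurcate at rate $\lambda$ and go extinct at rate $\mu$, where $\lambda>\mu\ge0$. We write
\[
d=\lambda-\mu,\qquad n=e^{dT},
\]
so that $n$ is the expected number of living species. Fossils are sampled along each lineage at rate $\psi(t)$, and sampling does not remove the lineage. Each lineage alive at time $T$ is sampled with probability $\rho>0$. We condition on the number $N$ of extant samples being positive. All limits are taken as $T\to\infty$ with $\lambda$, $\mu$ and $\rho$ fixed.

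Let $t_a$ be the date of sample $a$, and let $t_{ab}$ be the time of the most recent common ancestor of $a$ and $b$, which may be one of the two samples. Their distance in the tree is $\dist(a,b)=t_a+t_b-2t_{ab}$.

\subsubsection*{Skyline fossil records}

A \emph{skyline record} has $l\ge0$ \emph{layers}. Layer $i$ is a fixed interval $[x_i,y_i]\subset[0,1]$ of positive length, and different layers have disjoint interiors. The sampling rate is
\begin{equation}\label{sky}
\psi(t)=\psi_i\,n^{-\alpha_i}\quad\text{for }x_iT<t\le y_iT,
\end{equation}
and zero outside the layers. Here $\psi_i>0$ and $0\le\alpha_i<y_i$ are fixed. The expected number of fossils in layer $i$ is of order $n^{f_i}$, where
\[
f_i=y_i-\alpha_i>0 .
\]
A layer with $\alpha_i>y_i$ would be empty with probability tending to one, and we exclude the boundary case $\alpha_i=y_i$. We treat the extant samples as layer $0$, with $x_0=y_0=f_0=1$ and $\alpha_0=0$.

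\subsection*{The character model}

Each of $k$ characters evolves independently along the tree according to a fixed stationary, irreducible, reversible Markov chain on $q\ge2$ states. Let $-\theta$ be the second largest eigenvalue of its rate matrix, and put
\[
\beta=2\theta/d .
\]
The Kesten--Stigum bound is $\beta=1$. In the \emph{two-state symmetric model}, the binary case of the Mk model \cite{Lewis}, a character changes state at rate $\theta/2$.

The data consist of the date and the $k$ characters of every sample, with the samples labelled in random order. The tree is not observed. The parameters of both models are known.

\subsection*{Measuring success}

Let $a_1,a_2,a_3$ be extant samples chosen independently and uniformly. Their rooted topology is their \emph{triplet}, and it has three possible values. For a sequence of character numbers $k=k(T)$ we say that
\begin{itemize}
\item $k$ is \emph{sufficient} if some estimator satisfies $\hat t_{a_1a_2}-t_{a_1a_2}\to0$ in probability;
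\item $k$ is \emph{uninformative} if every estimator of the triplet is correct with probability at most $1/3+o(1)$.
\end{itemize}
Random living species diverge within time $O(1)$ of the origin, so these criteria concern the deepest nodes of the tree. We show in the Supporting Information that if $k$ is sufficient, the triplet is recovered with probability tending to one. In that case a single tree drawn from the posterior distribution also gives consistent estimates of the divergence time and the triplet.

\subsection*{A two-stage estimator}

The first stage works with samples of nearly equal age. It repeatedly merges them into approximate clades and represents each clade by its average characters. It stops when the averages become too noisy to compare with each other. The second stage compares clades of all ages and keeps only the comparisons that are statistically reliable. Divergence times are then obtained by single linkage. A noisy clade that could not be merged in the first stage may still be attached to a better resolved, older clade in the second.

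\section*{Results}

\subsection*{The exponent of a skyline record}

Let $\beta>1$. For $i=0,\dots,l$ and $x\in[0,1]$ define the continuous function
\begin{equation}\label{g}
g_i(x)=\begin{cases}
\alpha_i+(\beta-1)\max\{\alpha_i,\,x_i-x\}, & x\le f_i,\\
\beta(\alpha_i+x-f_i), & x\ge f_i,
\end{cases}
\end{equation}
and put
\begin{equation}\label{kappa}
u(x)=\min_{i:\,f_i\ge x}g_i(x),\qquad
w(x)=\min_{0\le i\le l}g_i(x),\qquad
\kappa=\sup_{0\le x\le1}\{u(x)+w(x)\}.
\end{equation}
Our main result (Theorem~\ref{thmSky} in the Supporting Information) is that, for two-state symmetric characters and every $\varepsilon>0$,
\[
k\ge n^{\kappa+\varepsilon}\ \text{ is sufficient},\qquad
k\le n^{\kappa-\varepsilon}\ \text{ is uninformative}.
\]
The first statement holds for every reversible character model.

To interpret the formula, consider the ancestor at time $xT$ of a random living species. Layer $i$ carries about $n^{-g_i(x)}$ units of information on the state of one of its characters, and the layer contains descendants of this ancestor only when $x\le f_i$. Thus $u$ measures what is known from descendants, and $w$ measures what is known from the rest of the tree. The clade can be attached when $k\,n^{-u(x)}n^{-w(x)}$ is large. The worst time $x$ determines the threshold.

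\subsection*{Which fossils matter}

For $\beta>1$, formula \eqref{kappa} has the following consequences (Corollary~\ref{cor} and Table~\ref{tab}). Without fossils, $\kappa=2(\beta-1)$. If fossils are sampled at rate $n^{f-1}$ throughout, with $0<f\le1$, there are about $n^f$ of them and
\begin{equation}\label{uniform}
\kappa=2\min\{\beta-1,\ \beta(1-f)\}.
\end{equation}
Up to $n^{1/\beta}$ such fossils therefore leave the exponent unchanged. Every skyline record with $O(n^f)$ expected fossils satisfies
\begin{equation}\label{best}
\kappa\ge\frac{2\beta(\beta-1)}{2\beta-1}\,(1-f),
\end{equation}
and equality holds for sampling at a constant rate on $[0,fT]$. As $f$ decreases to zero, the right side of \eqref{best} stays bounded away from $2(\beta-1)$. So an arbitrarily small power of $n$ of the oldest fossils lowers the exponent by at least a fixed amount.

Finally, suppose that $l\ge1$ and all $\alpha_i=0$. Let $h_0T$ be the time from the origin to the first layer, and let $h_1T$ be the length of the longest later gap, including the gap before the present. Then
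\begin{equation}\label{gaps}
\kappa=2(\beta-1)\max\Bigl\{h_0,\ \frac{\beta}{2\beta-1}\,h_1\Bigr\}.
\end{equation}

\subsection*{Constant sampling rate}

Let $\psi(t)=\psi>0$ be fixed, and put
\begin{equation}\label{kstar}
\gamma=d+\sqrt{(d-\psi)^2+4\lambda\psi},\qquad k_*=(\log n)^{1+2\theta/\gamma}.
\end{equation}
For every reversible character model and every $\theta>0$, $k$ is sufficient if $k/k_*\to\infty$ and uninformative if $k/k_*\to0$ (Theorem~\ref{thmConst}). The order of the threshold has no transition at $\beta=1$.

Here $\gamma$ is the rate at which the ancestral lineage of a random living species meets nodes of the reconstructed tree. The longest stretch without a node has length about $\gamma^{-1}\log\log n$. Across that stretch, the correct continuation has to be selected from polynomially many candidates, which accounts for the remaining factor $\log n$.

\section*{Discussion}

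In this model, the value of a fossil collection depends more on its ages than on its size. Under uniform sampling most fossils are young, because most lineages are young, and they largely repeat the information in the living species. Old fossils supply well resolved points to which noisy younger clades can be attached. The estimator does not have to decide whether such a fossil is a direct ancestor or lies on a short side branch.

The gain comes from the characters of the fossils. Theorem~\ref{thmSky} is unchanged if we add further fossils, sampled at any bounded time-dependent rate, for which only the dates are known. The skyline record may therefore be read as the set of fossils chosen for scoring. Inequality \eqref{best} then identifies an optimal choice among skyline designs.

There are several limitations. The results are asymptotic, and they concern typical pairs and triplets, not the recovery of every edge. They assume a known strict clock, independent characters and complete scoring, which are strong assumptions for morphology. They describe the posterior distribution but not the time a Markov chain needs to reach it. The lower bound for skyline records is proved only for two-state symmetric characters. With many states, reconstruction can succeed beyond the Kesten--Stigum bound \cite{MRS}, so we do not expect \eqref{kappa} to be sharp for every character model.

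\section*{Tables}

\begin{table}[h]
\caption{\textbf{Thresholds for two-state symmetric characters with $\beta=2$}}\label{tab}
\begin{center}
\begin{tabular}{l|l|l}
Fossil record & Order of fossil count & Characters needed\\ \hline
none & $0$ & $n^{2+o(1)}$\\
rate $n^{-1/2}$ on $[0,T]$ & $n^{1/2}$ & $n^{2+o(1)}$\\
constant rate on $[0,T/10]$ & $n^{1/10}$ & $n^{6/5+o(1)}$\\
constant rate on $[0,T/2]$ & $n^{1/2}$ & $n^{2/3+o(1)}$\\
constant rate on $[0,T]$ & $n$ & $(\log n)^{1+2d/\gamma}$
\end{tabular}
\end{center}
\end{table}

\newpage
\begin{center}\Large Supporting Information\end{center}

\section{Preliminaries}

We write \emph{whp} for ``with probability tending to one''. The positive constants $C$ and $c$ do not depend on $T$ and may change from line to line. For any three samples,
\begin{equation}\label{ultra}
t_{ab}\ge\min\{t_{aa'},t_{a'b}\}.
\end{equation}
In a graph with weighted edges, the \emph{single-linkage value} of two vertices is the maximum, over paths joining them, of the smallest weight on the path. We set it to zero if there is no path.

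Let $\PP_0$ be the law of the unconditioned process and $\PP=\PP_0(\cdot\mid N\ge1)$. Let $Z_t$ be the number of lineages of the full tree at time $t$. Under $\PP_0$ it has mean $e^{dt}$, it is positive with probability at least $d/\lambda$, and it is geometric given that it is positive \cite{Kendall}. Hence, for integers $j\ge1$ and $\zeta>0$,
\begin{equation}\label{kendall}
\EE_0Z_t^j\le C_je^{jdt},\qquad \PP_0(Z_t\le\zeta e^{dt}\mid Z_t>0)\le\zeta .
\end{equation}
It follows that $\PP\le C\,\PP_0$, and that $n/N$ is bounded in probability under $\PP$. The expected number of ordered pairs of extant samples with $t_{ab}\ge s$ is at most $Ce^{ds}\,\EE_0Z_{T-s}^2\le Cn^2e^{-ds}$. Therefore
\begin{equation}\label{tight}
\PP(t_{a_1a_2}\ge s,\ N\ge\zeta n)\le C\zeta^{-2}e^{-ds},
\end{equation}
and $t_{a_1a_2}$ is bounded in probability.

Let $\PP^*$ be the law of the following tree. One lineage, the \emph{spine}, runs from time $0$ to an extant sample $a_1$. It carries fossils at rate $\psi(t)$, and at rate $2\lambda$ it gives off independent unconditioned subtrees.

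\begin{lemma}\label{lemSpine}
(i) A property of the tree and $a_1$ that holds whp under $\PP^*$ also holds whp under $\PP$.

(ii) If $k$ is sufficient, the triplet can be recovered whp. Moreover, in a tree drawn from the posterior the triplet is correct whp, and the error in $t_{a_1a_2}$ tends to zero in probability.
\end{lemma}

\begin{proof}
The standard size-biasing identity \cite{GB} states that $\EE_0\sum_aF(\text{tree},a)=\rho n\,\EE^*F(\text{tree},a_1)$ for $F\ge0$, where the sum is over extant samples. So $\PP(E)\le\PP(N<\zeta n)+C\zeta^{-1}\PP^*(E)$ for any event $E$, which gives (i).

The two divergence times in a triplet are bounded in probability. In a bounded time interval the births are finite in number and have distinct times, with a $\PP_0$-law that does not depend on $T$. The difference of the two divergence times is thus bounded away from zero in probability, and consistent estimates of the three pairwise times determine the triplet whp. Finally, replacing the true tree by a posterior draw does not change its joint law with the data and $a_1,a_2,a_3$. The estimator is therefore close to both trees.
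\end{proof}

Let $\varphi$ be an eigenfunction of the rate matrix with eigenvalue $-\theta$, with stationary mean $0$ and variance $1$. For one character, write $\varphi_v$ for its value at the state of a point $v$ of the tree. For a nonempty set $A$ of samples put
\[
\xi_A=\frac1{|A|}\sum_{a\in A}e^{\theta t_a}\varphi_a .
\]

\begin{lemma}\label{lemMom}
Conditionally on the tree,
\begin{equation}\label{K}
K(A,B):=\EE\,\xi_A\xi_B=\frac1{|A||B|}\sum_{a\in A,\,b\in B}e^{2\theta t_{ab}},
\qquad \EE\,\xi_A^4\le C\,K(A,A)^2 .
\end{equation}
If $t_{aa'}\ge m$ for all $a,a'\in A$ and $t_{bb'}\ge m$ for all $b,b'\in B$, then
\begin{equation}\label{trunc}
\min\Bigl\{\frac{\log K(A,B)}{2\theta},\,m\Bigr\}=\min\{t_{ab},m\}\quad\text{for all }a\in A,\ b\in B.
\end{equation}
\end{lemma}

\begin{proof}
By reversibility we may root the character process at any point of the tree. This gives $\EE\varphi_a\varphi_b=e^{-\theta\dist(a,b)}$ and the formula for $K$.

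Any four points can be named $a,a',b,b'$ so that the paths $[a,a']$ and $[b,b']$ share at most one point. Let $v$ and $v'$ be the closest points of these two paths. Conditioning on the states at $v$ and $v'$ gives
\[
\EE\varphi_a\varphi_{a'}\varphi_b\varphi_{b'}
=e^{-\theta\dist(a,a')}e^{-\theta\dist(b,b')}\,\EE\varphi_v^2\varphi_{v'}^2 .
\]
Summing over quadruples yields the fourth moment bound with $C=3\|\varphi\|_\infty^4$.

By \eqref{ultra}, either all the times $t_{ab}$ with $a\in A$, $b\in B$ are at least $m$, or they are all equal. In both cases \eqref{trunc} follows.
\end{proof}

\section{Skyline fossil records}

\begin{theorem}\label{thmSky}
Let $\beta>1$, let the fossil record be given by \eqref{sky}, and define $\kappa$ by \eqref{kappa}. Fix $\varepsilon>0$.

(a) For every reversible character model, $k\ge n^{\kappa+\varepsilon}$ is sufficient. The estimator runs in time polynomial in the size of the data.

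(b) For two-state symmetric characters, $k\le n^{\kappa-\varepsilon}$ is uninformative.
\end{theorem}

\subsection*{Proof of part (a)}

Fix $\delta=1/J$, with $J$ an integer so large that $\delta<\varepsilon/(40\beta)$, $3\delta<f_i$ for all $i$, and $\delta<y_i-x_i$ for all $i\ge1$. The \emph{grid} is $\{\delta,2\delta,\dots,1\}$.

For each layer $i\ge1$ and each grid point $y\in(x_i,y_i]$, the fossils dated in $[yT-1,yT]$ form a \emph{horizon} $h$ with parameters $(y,\alpha)=(y,\alpha_i)$. The extant samples form a further horizon, with parameters $(1,0)$. For a grid point $x\le y$ define the \emph{cost}
\[
G(x,h)=\alpha+(\beta-1)(y-x).
\]
We call $(x,h)$ \emph{affordable} if $G(x,h)\le\kappa/2+6\beta\delta$. In that case $(x',h)$ is also affordable for every grid point $x'\in[x,y]$.

\begin{lemma}\label{lemChain}
There is a finite sequence of affordable pairs, not depending on $T$, with the following properties. It starts at $x=1$ with the extant horizon and ends at a pair with $x=\delta$. Every pair after the first satisfies $x+\delta\le y-\alpha$. Consecutive pairs $(x,h)$ and $(x',h')$ satisfy
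\begin{equation}\label{link}
G(x,h)+G(x',h')+\beta|x-x'|\le\kappa+19\beta\delta .
\end{equation}
\end{lemma}

\begin{proof}
We first find points $1=z_0>z_1>\dots>z_m=0$ with
\begin{equation}\label{cont}
u(z_j)\le\kappa/2,\qquad u(z_j)+u(z_{j+1})+\beta(z_j-z_{j+1})\le\kappa+\beta\delta .
\end{equation}
Note that $u(1)=0$. Given $z_j>0$, let $z=\max\{z_j-\delta,0\}$. If $u(z)\le\kappa/2$, take $z_{j+1}=z$. Otherwise $w(z)\le\kappa-u(z)<\kappa/2<u(z)$, so $w(z)=g_i(z)$ for some $i$ with $f_i<z$. Take $z_{j+1}=f_i$. Then
\[
u(f_i)+\beta(z-f_i)\le\beta\alpha_i+\beta(z-f_i)=w(z)<\kappa/2,
\]
and \eqref{cont} holds again. Each step reaches $0$ or moves by at least $\delta$, so the construction ends.

We now replace each $z=z_j$, $j\ge1$, by a pair. Choose $i$ with $f_i\ge z$ and $u(z)=g_i(z)$, and let $y^*=\max\{z+\alpha_i,x_i\}$. Then $y^*\in[x_i,y_i]$ and $u(z)=\alpha_i+(\beta-1)(y^*-z)$. Let $y$ be the largest grid point not exceeding $\min\{y^*+3\delta,y_i\}$. It defines a horizon $h$ of layer $i$, and
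\[
y-\alpha_i\ge\min\{z+2\delta,f_i-\delta\}\ge\max\{z-\delta,2\delta\}.
\]
Let $x$ be the largest grid point not exceeding $\max\{z-2\delta,\delta\}$. Then $x+\delta\le y-\alpha_i$, $|x-z|\le3\delta$ and $G(x,h)\le u(z)+6\beta\delta$. Also, $x=\delta$ when $z=0$. Now \eqref{cont} gives affordability and \eqref{link}.
\end{proof}

\paragraph{Regularity of the tree.}
Consider the $O(T)$ times in $[0,T]$ of the form $j\delta T+m$, with integers $0\le j\le J$ and $m$. Whp the following hold for all such times $s\le t$ and every lineage alive at time $s$:
\begin{itemize}
\item[(R1)] it has at most $n^{\delta/2}e^{d(t-s)}$ descendants alive at time $t$;
\item[(R2)] it has at most $n^{\delta/2}e^{d(yT-s)}$ descendants in each horizon with $yT\ge s$.
\end{itemize}
Indeed, after division by the exponential factor, each count has bounded moments of every order. This follows from \eqref{kendall} and, for fossils, from the fact that the count is conditionally Poisson with a bounded rate per unit branch length. The expected number of lineages at any time is at most $n$. Markov's inequality with a high moment and a union bound give the claim.

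We work on this event. For a sample $a$ in a horizon, group the samples $b$ of that horizon by $\lfloor t_{ab}\rfloor$. By (R2) and $2\theta>d$,
\[
\sum_be^{2\theta t_{ab}}\le\sum_{0\le m\le yT}n^{\delta/2}e^{d(yT-m)}e^{2\theta(m+1)}\le n^{\beta y+\delta}
\]
for large $T$. Consequently, for \emph{any} subset $A$ of horizon $h$,
\begin{equation}\label{var}
|A|\ge n^{y-x-\alpha-2\delta}\quad\Longrightarrow\quad K(A,A)\le n^{\beta x+G(x,h)+3\delta}.
\end{equation}

\paragraph{Estimating $K$.}
Divide the characters into $J$ batches of equal size, discarding any remainder. Suppose that $A$ and $B$ satisfy the size condition in \eqref{var} for $(x,h)$ and $(x',h')$, and that they were chosen without using a given batch. Split this batch into $\lceil T^2\rceil$ groups, average $\xi_A\xi_B$ in each group, and let $\hat K(A,B)$ be the median of the averages.

By \eqref{K} and the Cauchy--Schwarz inequality, $\xi_A\xi_B$ has variance at most $CK(A,A)K(B,B)$. By \eqref{var}, Chebyshev's inequality and $3\delta<\varepsilon/4$, each group average is within
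\[
\eta(A,B):=n^{(\beta x+\beta x'+G(x,h)+G(x',h')-\kappa)/2-\varepsilon/4}
\]
of $K(A,B)$ with probability at least $3/4$. The groups are independent given the tree, so
\begin{equation}\label{err}
|\hat K(A,B)-K(A,B)|\le\eta(A,B)
\end{equation}
except with probability $e^{-cT^2}$. By (R2) we make at most $Cn^3$ comparisons below. Thus \eqref{err} holds whp for all of them, and we assume this from now on.

\paragraph{First stage.}
For each affordable $(x,h)$ we construct disjoint subsets of $h$, called \emph{blocks of level $x$}, such that
\begin{itemize}
\item[(B1)] $t_{ab}\ge xT-1$ if $a$ and $b$ are in the same block;
\item[(B2)] $t_{ab}<xT+1$ if $a$ and $b$ are in different blocks;
\item[(B3)] every block has at least $n^{y-x-\alpha-2\delta}$ elements.
\end{itemize}
At level $y$ the blocks are the singletons, which satisfy these conditions. To pass from level $x+\delta$ to level $x$, use a batch reserved for level $x$ and join blocks $A,B$ of horizon $h$ if $\hat K(A,B)\ge n^{\beta x}=e^{2\theta xT}$. Merge each connected component into one set, and discard the sets that violate (B3).

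In this step $\eta(A,B)\le n^{\beta x+7\beta\delta-\varepsilon/4}=o(n^{\beta x})$. Apply \eqref{trunc} with $m=(x+\delta)T-1$. For joined blocks all cross times $t_{ab}$ are at least $xT-o(1)$, and for other pairs they are at most $xT+o(1)$. By \eqref{ultra}, the merged sets satisfy (B1) and (B2), including those that are discarded.

We next bound the losses. Let $(x,h)$ be affordable with $x<y$, and let $v$ be a lineage alive at time $xT+1$. At a level $x'\in[x,y)$, samples in different merged sets have different ancestors at time $x'T+1$. By (R1), at most $n^{x'-x+\delta/2}$ of these sets contain descendants of $v$. Each discarded set has fewer than $n^{y-x'-\alpha-2\delta}$ elements. So at most $Jn^{y-x-\alpha-3\delta/2}$ descendants of $v$ have been discarded by level $x$. It follows that, for large $T$,
\begin{equation}\label{keep}
\text{if $v$ has at least $n^{y-x-\alpha-\delta}$ descendants in $h$, one of them lies in a block of level $x$.}
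\end{equation}

\paragraph{Second stage.}
Form a graph whose vertices are the blocks of all levels and horizons. Using the last batch, join blocks $A$ and $B$, of levels $x$ and $x'$, if $\hat K(A,B)\ge T\eta(A,B)$. Give this edge the weight
\[
\min\Bigl\{\frac{\log\hat K(A,B)}{2\theta},\,m\Bigr\},\qquad m=\min\{x,x'\}T-1 .
\]
By \eqref{err} and \eqref{trunc}, the weight equals $\min\{t_{ab},m\}+O(1/T)$ for all $a\in A$ and $b\in B$. Let $\hat t_{a_1a_2}$ be the single-linkage value of the singleton blocks $\{a_1\}$ and $\{a_2\}$ of level $1$. Choosing one sample from each block of a path and applying \eqref{ultra} gives
\[
\hat t_{a_1a_2}\le t_{a_1a_2}+O(1/T).
\]

\paragraph{A connecting path.}
Let $(x,h)$ be a pair after the first in Lemma~\ref{lemChain}. We claim that whp there is a block of $h$ of level $x$ all of whose elements $a$ satisfy $t_{aa_1}\ge xT-1$.

Under $\PP^*$, consider the side subtrees born in $(xT+1,(x+\delta/2)T]$ that survive to time $yT-1$. Their number is Poisson with mean at least $cT$. By \eqref{kendall}, whp the first of them has at least $n^{y-x-3\delta/4}$ lineages at time $yT-1$. Each of these lineages independently leaves a sample in $h$ with probability at least $cn^{-\alpha}$. Since $y-x-\alpha\ge\delta$, the resulting binomial mean tends to infinity, and whp there are at least $n^{y-x-\alpha-\delta}$ such samples. They all descend from the spine at time $xT+1$. The claim follows from Lemma~\ref{lemSpine}(i), \eqref{keep}, (B1) and \eqref{ultra}.

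Choose such a block for every pair, starting with $\{a_1\}$. Consecutive blocks $A,B$ have all cross times at least $\min\{x,x'\}T-1$, so $K(A,B)\ge cn^{\beta\min\{x,x'\}}$. By \eqref{link},
\[
\eta(A,B)/K(A,B)\le Cn^{19\beta\delta/2-\varepsilon/4}=o(1/T).
\]
Unless they are the same vertex, they are therefore joined, with weight at least $\delta T-1-o(1)$. This connects $\{a_1\}$ to a block $A_1$ of level $\delta$. In the same way $\{a_2\}$ is connected to a block $A_2$ of level $\delta$.

Whp $t_{a_1a_2}<\delta T-1$. Then all cross times between $A_1$ and $A_2$ equal $t_{a_1a_2}$. Since $K(A_1,A_2)\ge1$ and $\eta(A_1,A_2)\le n^{7\beta\delta-\varepsilon/4}$, these two blocks are joined with weight $t_{a_1a_2}+o(1)$. Hence $\hat t_{a_1a_2}\ge t_{a_1a_2}-o(1)$ whp. Every step of the estimator takes polynomial time. \qed

\subsection*{Proof of part (b)}

Write the states as $\pm1$. For a point $v$ of the tree, let $A$ be the set of samples descending from $v$ and let $B$ be the set of all other samples. Put $R_A=\sum_{a\in A}e^{-2\theta\dist(v,a)}$, and define $R_B$ in the same way. The main step in the next lemma is a form of the bound of Evans et al.\ \cite{EKPS}.

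\begin{lemma}\label{lemInfo}
Given the tree, the joint law of the $k$ characters on $A$ and $B$ is within total variation distance $(kR_AR_B)^{1/2}$ of the product of its two marginals.
\end{lemma}

\begin{proof}
For one character, let $M_A$ be the conditional mean of the state at $v$ given the states on $A$, and similarly $M_B$. The two sets are independent given the state at $v$. By Bayes' formula their joint law has density $1+M_AM_B$ with respect to the product law. The $\chi^2$ divergence is thus $\EE M_A^2\,\EE M_B^2$, and it bounds the Kullback--Leibler divergence. By additivity over characters and Pinsker's inequality, it remains to show that $\EE M_A^2\le R_A$ and $\EE M_B^2\le R_B$.

Root the tree at $v$ and use induction from the leaves. At an observed point the bound is trivial. Along an edge of length $\ell$ the conditional mean is multiplied by $e^{-\theta\ell}$. At a bifurcation, conditional means $M_1$ and $M_2$ combine to $(M_1+M_2)/(1+M_1M_2)$, and their joint law has density $1+M_1M_2$ with respect to the product of two symmetric laws. Averaging over signs, the new second moment is the expectation under the product law of
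\[
\frac{M_1^2+M_2^2-2M_1^2M_2^2}{1-M_1^2M_2^2}\le M_1^2+M_2^2 ,
\]
where the left side is read as $1$ if $M_1^2=M_2^2=1$. This completes the induction.
\end{proof}

The function $u+w$ is left-continuous on $(0,1]$ and continuous at $0$. We can therefore choose $x\in(0,1)$, different from every $f_i$, with $u(x)+w(x)>\kappa-\varepsilon/2$. Fix $\delta>0$ smaller than $\varepsilon/(20\beta)$ and than every $|x-f_i|$. Let $v$ be the ancestor of $a_1$ at time $xT$.

Under $\PP^*$, give a sample $a$ the coordinates $y=t_a/T$ and $z=t_{aa_1}/T$. Then
\[
\dist(v,a)=(y-z+|x-z|)T.
\]
A side subtree born at time $zT$ has mean size $n^{y-z}$ at time $yT$. Counting also the samples on the spine, for which $z=y$, we get for any function $H\ge0$
\begin{equation}\label{first}
\EE^*\sum_{a\text{ in layer }i}H(z,y)\le CT^2\sup_{y\in[x_i,y_i],\ 0\le z\le y}n^{y-z-\alpha_i}H(z,y).
\end{equation}
In particular, whp no sample of layer $i$ has $y-z<\alpha_i-\delta$. All other samples of layer $i$ satisfy
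\[
y-z\ge\max\{\alpha_i,x_i-z\}-\delta,\qquad z\le f_i+\delta .
\]
In each of the two cases of \eqref{g}, these inequalities imply
\[
\alpha_i+(\beta-1)(y-z)+\beta|x-z|\ge g_i(x)-2\beta\delta .
\]
Apply \eqref{first} to $H=n^{-\beta(y-z+|x-z|)}\mathbf 1\{y-z\ge\alpha_i-\delta\}$. By Markov's inequality, whp layer $i$ contributes at most $n^{-g_i(x)+3\beta\delta}$ to $R_A+R_B$. Descendants of $v$ have $z\ge x$, so whp they occur only in layers with $f_i+\delta\ge x$, that is, with $f_i\ge x$. Hence whp
\[
kR_AR_B\le Cn^{\kappa-\varepsilon-u(x)-w(x)+6\beta\delta}\to0 .
\]

By Lemma~\ref{lemSpine}(i), this holds under $\PP$ for each of $a_1,a_2,a_3$. By \eqref{tight}, their ancestors at time $xT$ are whp distinct. On that event, modify the model by making the characters on the three descendant clades and on the remaining samples independent, keeping the four marginal laws. Applying Lemma~\ref{lemInfo} to one clade at a time shows that this changes the joint law of the tree, $a_1,a_2,a_3$ and the data by $o(1)$ in total variation.

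Given the tree up to time $xT$, the subtrees starting at that time are independent and identically distributed. Permuting the three subtrees among their three ancestors therefore preserves the law of the tree and $a_1,a_2,a_3$. In the modified model it also leaves the conditional law of the data unchanged. These permutations act transitively on the three triplets. So, on the event that the ancestors are distinct, the triplet is uniform given the data and $a_1,a_2,a_3$. This proves part (b). \qed

Fossils that have only a date do not contribute to $R_A$ or $R_B$, and they move with their subtrees under the permutations. The estimator in part (a) can ignore them. Adding such fossils thus leaves Theorem~\ref{thmSky} unchanged.

\begin{corollary}\label{cor}
For $\beta>1$, the exponent is $\kappa=2(\beta-1)$ without fossils, and \eqref{uniform}, \eqref{best} and \eqref{gaps} hold for the records described there.
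\end{corollary}

\begin{proof}
We have $g_0(x)=(\beta-1)(1-x)$, which gives the first statement. For the single layer $[0,1]$ with $\alpha_1=1-f$, both $u(x)$ and $w(x)$ equal $\min\{\beta(1-f),g_0(x)\}$. The maximum is at $x=0$, which gives \eqref{uniform}.

A record with $O(n^f)$ expected fossils has $f_i\le f$ for all $i\ge1$. For $x>f$ we then have $u(x)=g_0(x)$ and $w(x)\ge\min\{g_0(x),\beta(x-f)\}$. The resulting lower bound for $u+w$ is largest when $g_0(x)=\beta(x-f)$, that is, when $1-x=\beta(1-f)/(2\beta-1)$. This gives \eqref{best}, which is trivial for $f=1$. For the single layer $[0,f]$ with $\alpha_1=0$, the bound on $w$ is an equality and $u=w=0$ on $[0,f]$.

If all $\alpha_i=0$, number the layers chronologically. Then $u=w=0$ on the layers, and $u(x)=w(x)=(\beta-1)(x_1-x)$ before the first layer. On a later gap $(s,s')$ we have $u(x)=(\beta-1)(s'-x)$ and $w(x)=\min\{u(x),\beta(x-s)\}$. Maximising as before gives \eqref{gaps}.
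\end{proof}

\section{Constant sampling rate}

\begin{theorem}\label{thmConst}
Let $\psi(t)=\psi>0$ be fixed, take any reversible character model, and define $k_*$ by \eqref{kstar}.

(a) If $k/k_*\to\infty$, then $k$ is sufficient, with a polynomial-time estimator.

(b) If $k/k_*\to0$, then $k$ is uninformative.
\end{theorem}

Let $V(t)$ be the probability that a lineage and its descendants leave a fossil within time $t$. Let $\bar V(t)$ be the probability that a lineage alive at time $T-t$ leaves any sample. Conditioning on the first event shows that both functions solve
\[
V'=\psi+(d-\psi)V-\lambda V^2,
\]
with initial values $0$ and $\rho$. Both converge exponentially fast to the positive root $V_\infty$ of the right side, and $\psi+2\lambda V_\infty=\gamma$.

\subsection*{Proof of part (a)}

Let $\hat c_{ab}$ be the average of $\varphi_a\varphi_b$ over the characters. Whp there are at most $n^2$ samples. By Hoeffding's inequality, whp
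\[
|\hat c_{ab}-e^{-\theta\dist(a,b)}|\le\eta:=C\sqrt{T/k}\quad\text{for all samples }a,b .
\]
Let $R=(\log T)/(2\gamma)+\omega$, where $\omega\to\infty$ so slowly that $R=O(\log T)$ and $\eta e^{2\theta R}\to0$. This is possible because $k/k_*\to\infty$.

Join $a$ and $b$ if $\hat c_{ab}\ge\frac12e^{-2\theta(R+1)}$, with weight $\frac12(t_a+t_b+\theta^{-1}\log\hat c_{ab})$. All pairs at distance at most $2R+2$ are joined, and every weight equals $t_{ab}+o(1)$, uniformly. By \eqref{ultra}, the single-linkage value satisfies $\hat t_{a_1a_2}\le t_{a_1a_2}+o(1)$.

Under $\PP^*$, the probability that the spine at a time $t\le T-R$ has no descendant fossil within distance $R$ is
\[
\exp\Bigl(-\int_0^R(\psi+2\lambda V(s))\,ds\Bigr)\le Ce^{-\gamma R}.
\]
For $R\le t\le T-R$, the probability that it has no fossil at all within distance $R$ is the square of this, which is $o(1/T)$. Since also $Re^{-\gamma R}\to0$, whp the first event occurs at no integer $t\le2R$, and the second occurs at no integer $t\in[R,T-R]$. By Lemma~\ref{lemSpine}(i) this holds under $\PP$ for the lineages of both $a_1$ and $a_2$. Also, whp $t_{a_1a_2}<R$.

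On each of the two lineages, and for each integer $t\in[t_{a_1a_2},T]$, choose a sample within distance $R$ of the point at time $t$. Take a descendant if $t\le2R$, and take the extant sample itself if $t>T-R$. All the chosen samples descend from the common ancestor of $a_1$ and $a_2$. Consecutive ones are at distance at most $2R+1$, and the first ones on the two lineages are at distance at most $2R+2$. They form a path from $a_1$ to $a_2$ whose weights are all at least $t_{a_1a_2}-o(1)$. \qed

\subsection*{Proof of part (b)}

Since $k/k_*\to0$, we can choose a positive integer $L=O(\log T)$ with
\begin{equation}\label{L}
Te^{-\gamma L}\to\infty,\qquad ke^{-2\theta L}=o(T).
\end{equation}
The \emph{mark} of an extant sample is the largest integer $s\in[T/2,3T/4]$ such that its ancestral lineage has no node of the reconstructed tree in $[s,s+L]$. Here nodes include sampled ancestors. We call this part of the lineage the \emph{segment} of the sample. If there is no such $s$, the mark is $\emptyset$.

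\paragraph{Step 1: whp $a_1$ has a segment.}
Under $\PP^*$ the nodes on the spine form a Poisson process of rate $\psi+2\lambda\bar V(T-t)$. For $t\le4T/5$ this rate is $\gamma+O(e^{-cT})$. For each integer $s\in[T/2,3T/4]$, consider the event that there is a node in $[s-1,s)$ and none in $[s,s+L]$. It has probability at least $ce^{-\gamma L}$, and any two of these events are disjoint or independent. The number that occur has variance at most its mean, and the mean tends to infinity by \eqref{L}. Chebyshev's inequality and Lemma~\ref{lemSpine}(i) give the claim.

\paragraph{Step 2: the marks do not predict the triplet.}
Let $p_\tau$ be the probability that $a_1,a_2,a_3$ have triplet $\tau$, given the tree and their three marks. We claim that $p_\tau\to1/3$ in probability.

Work under $\PP_0$ and condition on the full tree up to time $T/2$, which has $Z=Z_{T/2}$ lineages. Let $N_{v,s}$ be the number of extant samples with mark $s$ descending from lineage $v$. The vectors $(N_{v,s})_s$ are independent and identically distributed, and their entries have second moments at most $Cn$. For marks $s_1,s_2,s_3$ put
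\[
S_\tau=\sum N_{v_1,s_1}N_{v_2,s_2}N_{v_3,s_3},
\]
where the sum is over ordered triples of distinct lineages with triplet $\tau$. Each $\tau$ has the same number of ordered triples, so the conditional mean of $S_\tau$ does not depend on $\tau$. Only overlapping triples are correlated, so the conditional variance is at most $CZ^5n^3$.

Under $\PP$, both $Z/n^{1/2}$ and $n/N$ are bounded in probability. Summing over the $O(T^3)$ choices of marks, $\sum|S_\tau-S_{\tau'}|/N^3$ is of order at most $T^3n^{-1/4}$ in probability. By \eqref{tight}, the triples of samples that do not have distinct ancestors at time $T/2$ have total probability $o(1)$. Hence $\EE|p_\tau-1/3|\to0$.

\paragraph{Step 3: reduction to a matching problem.}
Let $M=\lfloor\exp(T\min\{d,\theta\}/10)\rfloor$, and extend $a_1,a_2,a_3$ to independent uniform extant samples $a_1,\dots,a_M$. By \eqref{tight} and a union bound, whp they have distinct ancestors at time $T/4$. Call this event $E$. For each $a_i$ that has a segment, let $X_i$ and $Y_i$ be the character vectors at the older and younger ends of the segment.

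On $E$, delete the interiors of these segments from the oriented, labelled reconstructed tree. Let $\mathcal G$ consist of $a_1,\dots,a_M$ and the remaining pieces, with the dates and characters at all nodes and segment ends. It does not record which older end was joined to which younger end. Outside $E$, let $\mathcal G$ reveal everything. The data are determined by $\mathcal G$, so it suffices to show that
\[
\pi_\tau:=\PP(\text{the triplet is }\tau\mid\mathcal G)\to1/3\quad\text{in probability}.
\]

Reconnect the ends in any way that respects the marks. This preserves the node dates, $N$ and the event $E$. It also preserves the mark of each $a_i$, because the mark is the \emph{largest} admissible time. The density of an oriented reconstructed tree depends only on the dates and types of its nodes \cite{Stadler,Gav}. So all these reconnections have the same prior weight and give the same $\mathcal G$.

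An independent draw from the posterior given $\mathcal G$ therefore joins the younger end of segment $i$ to the older end of segment $\sigma(i)$. Here $\sigma$ is a mark-preserving permutation, chosen with probability proportional to
\[
\prod_iP_L(X_{\sigma(i)},Y_i),
\]
where $P_L$ is the transition probability of $k$ characters over time $L$. In this draw, the triplet of $a_1,a_2,a_3$ is the true triplet of $a_{\sigma(1)},a_{\sigma(2)},a_{\sigma(3)}$.

\paragraph{Step 4: the matching cannot be recovered.}
Fix the tree and $a_1,\dots,a_M$ in $E$. Given the states at time $T/4$, the pairs $(X_i,Y_i)$ are independent, and each segment starts at least $T/4$ later. Their joint law is thus within $CMke^{-\theta T/4}=o(1)$, in total variation, of that of independent stationary pairs. We replace them by such pairs when computing the law of $\sigma$. Bounding mutual information by the $\chi^2$ divergence, which is the sum of the squared nontrivial eigenvalues of the transition matrix of one character, gives
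\[
I:=I(X_i;Y_i)\le k(q-1)e^{-2\theta L}=o(T).
\]

Consider a class of $m\ge2$ indices with the same mark. Hide their matching by a uniform permutation $\Pi$, and let $X$ and $Y$ be the two resulting lists. The posterior of $\Pi$ has the product form above. With $H$ denoting entropy,
\[
I(\Pi;X,Y)=H(Y\mid X)-H(Y\mid X,\Pi)\le mI .
\]
By symmetry and subadditivity, $H(\Pi(i)\mid X,Y)\ge m^{-1}\log m!-I\ge\log m-1-I$. Fano's inequality, applied to a posterior draw, now gives
\[
\PP(\sigma(i)=i)\le(I+2)/\log m .
\]

By exchangeability, a given index lies in a class of size less than $\sqrt M$ with probability at most $T/\sqrt M$. So whp the classes of $1,2,3$ have $\log m\ge cT$, and the last bound is $o(1)$. The law of $\sigma$ depends only on the marks and is invariant under conjugation by mark-preserving permutations. In particular, $\sigma(i)$ takes any given value other than $i$ with probability at most $1/(m-1)$. Hence whp $\sigma(1),\sigma(2),\sigma(3)$ all lie outside $\{1,2,3\}$.

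\paragraph{Step 5: conclusion.}
Up to an error $o(1)$ in total variation, $\sigma(1),\sigma(2),\sigma(3)$ are thus three distinct indices outside $\{1,2,3\}$, selected using only the marks and independent randomness. They have the same marks as $1,2,3$. Given the tree and all the marks, the samples $a_i$ are independent and uniform among the extant samples with their respective marks. The posterior draw therefore has the true triplet with probability
\[
\EE\sum_\tau\pi_\tau^2=\EE\sum_\tau p_\tau^2+o(1)=\frac13+o(1),
\]
by Step 2. Since $\sum_\tau\pi_\tau=1$ whp, we obtain $\EE\sum_\tau(\pi_\tau-1/3)^2\to0$. Every estimator of the triplet is correct with probability at most $\EE\max_\tau\pi_\tau+o(1)=1/3+o(1)$. \qed

\end{document}
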